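# PARITY HAS THE SMALLEST GAUSSIAN MARGIN: SHARP DIMENSION-FREE BOUNDS FOR SVM TRAINING ON DISCRETE INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the hardest binary training set for a Gaussian support vector machine. Let $q\in(0,1)$ be the kernel value at Hamming distance one, and put $\gamma=\log_2\frac1{1-q}$. In every dimension, any labeling of $n$ distinct Boolean inputs has margin at least $n^{-(1+\gamma)/2}$. Equality holds exactly for parity on a subcube, which is also the unique extremizer for soft margins. The worst least eigenvalue of the kernel matrix is $\Theta(n^{-\max\{1,\gamma\}})$, with a transition at $q=1/2$. The inequality behind the margin bound also determines the iteration exponent of sequential minimal optimization. A greedy rule reaches error $\varepsilon$ in $O(n^{1+\gamma}\log(n/\varepsilon))$ steps, and every selection rule needs $\Omega(n^{1+\gamma})$ steps on parity. The upper bounds extend to separated real alphabets of any size and to any number of additional continuous coordinates. Only the $\log_2 n$ worst-conditioned discrete coordinates enter them.

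## 1 INTRODUCTION

Binary, categorical, and integer attributes are common in supervised learning. A support vector machine (SVM) with a Gaussian kernel can fit any labels on distinct inputs of this kind (Cortes & Vapnik, 1995). The margin of the fit depends on how close the feature vectors come to linear dependence. So does the work done by a decomposition solver such as sequential minimal optimization (SMO; Platt, 1999).

Anonymous (2026) controls this dependence through tensor structure. A kernel matrix on a subset of $\{0,1\}^d$ is a principal submatrix of a Kronecker power, so its eigenvalues are at least $(1-q)^d$. Combined with fast kernel products, this gives truly subquadratic training when $d\le C\log n$ and $q$ is small in terms of $C$. That paper closes by calling for spectral bounds that reflect the data more closely.

The tensor bound charges a factor $1-q$ for every coordinate, although $n$ points can fill at most $\log_2 n$ coordinates. This suggests an extremal question: *among all labeled sets of $n$ Boolean points, in all dimensions, which has the smallest Gaussian margin?* The answer is governed by

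$$\gamma=\log_2\frac1{1-q},\qquad\text{so that}\qquad n^{-\gamma}=(1-q)^{\log_2 n}.\tag{1}$$

Table 1: Worst-case bounds for $n$ distinct points of $\{0,1\}^d$. Implied constants depend only on $q$.

| Quantity | From the tensor bound | This paper | Extremal data |
|---|---|---|---|
| Inverse squared margin | $n(1-q)^{-d}$ | $n^{1+\gamma}$ | Parity on a subcube, uniquely |
| Inverse least eigenvalue, $q\ge\frac12$ | $(1-q)^{-d}$ | $n^{\gamma}$ | Subcube |
| Inverse least eigenvalue, $q<\frac12$ | $(1-q)^{-d}$ | $n$ | Star, up to a constant |
| SMO steps to reach half the optimum | $O(n(1-q)^{-d})$ | $\Theta(n^{1+\gamma})$ | Parity on a subcube |

### 1.1 Contributions and Approach

**Margins and Eigenvalues.** Theorem 1 bounds the SVM value at every bandwidth, for hard and soft margins, with or without bias. It also identifies all equality cases. For margins, $d$ may always be replaced by $\log_2 n$ in the tensor bound. For eigenvalues, this replacement is valid exactly when $q\ge1/2$ (Theorem 2 and Section 3.3).

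**The Exponent of SMO.** Theorem 4 gives matching upper and lower bounds on the number of two-variable steps. In any dimension, training to additive error $\varepsilon$ takes $O(n^2d+n^{2+\gamma}\log n\log(n/\varepsilon))$ operations, without fast matrix multiplication. Under the separation assumed by Anonymous (2026), $\gamma<0.013$.

**General Discrete and Mixed Inputs.** Theorem 7 and Corollary 8 allow a different alphabet and scale in each coordinate, together with arbitrary continuous coordinates. In particular, distinct integer vectors have inverse-polynomial margin at every fixed bandwidth, whatever their dimension and range.

**The Mechanism.** Splitting along a coordinate writes the quadratic form as a sum of three terms: one for each slice and one for their superposition. The tensor bound discards the third term. We keep it. A balanced split pays for the factor $1-q$ by halving the support. At an unbalanced split the superposition repays that factor, unless it cancels. Cancellation puts substantial mass on the small slice, where induction gives a much stronger bound.

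### 1.2 Related Works

**Kernel spectra and sparse functions.** Classical eigenvalue bounds for Gaussian interpolation deteriorate with the dimension (Narcowich & Ward, 1992). Gassiat & Naulet (2026) give bounds using the number of points and their Euclidean separation. Bengio et al. (2005) showed that parity requires exponentially many Gaussian support vectors.

The closest dimension-free result we know is the reverse Bonami–Beckner inequality of Lovett & Zhang (2015), as strengthened by De et al. (2016). It states that $\|T_\mu v\|_1\ge n^{-O_\mu(1)}\|v\|_1$ for the noise operator $T_\mu$ and $n$-sparse $v$. This yields a polynomial bound for Boolean kernels, with a nonsharp exponent. Indeed, for $\mu^2=1-q$, the form $v^\top Kv$ is the squared Frobenius norm of a matrix of rank at most $n$ with diagonal $T_\mu v$. We obtain the exact exponents and, for margins, the exact constant and extremizers. Reducing a cube inequality to a two-point inequality by induction is a standard method (Kane & Tao, 2017; Durcik et al., 2026).

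**Decomposition and interior-point methods.** General iteration bounds for SVM decomposition are polynomial in $1/\varepsilon$ (Hush et al., 2006; List & Simon, 2007). Known linear rates depend on a condition number or an error-bound constant (List & Simon, 2009; Wang & Lin, 2014). Our selection rule is the Gauss–Southwell-$q$ rule of Tseng & Yun (2010). The analysis of greedy updates through $\ell_1$ strong convexity is due to Nutini et al. (2015), and to Ramesh et al. (2023) for pairs. Lemma 5 adapts it, and our inequality supplies the sharp constant it needs.

Known interior-point bounds for dense problems are at least the matrix multiplication time $n^\omega$ (Lee et al., 2019; Gu et al., 2025). Once the kernel matrix is formed, our exponent is below even the recently announced bound $\omega\le9/4$ (OpenAI, 2026) whenever $q<0.159$. It tends to $2$ as $q\to0$. Under SETH, high-precision training in superlogarithmic dimension cannot be truly subquadratic in general (Backurs et al., 2017).

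## 2 PRELIMINARIES

### 2.1 The Dual Problem and the Margin

We follow the notation of Anonymous (2026). For $n\ge2$ examples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, put

$$K_{ij}=e^{-\|x_i-x_j\|^2},\qquad Y=\operatorname{diag}(y),\qquad F(\alpha)=\mathbf 1^\top\alpha-\tfrac12\alpha^\top YKY\alpha.\tag{2}$$

The feasible set is $[0,U]^n$, intersected with $\{y^\top\alpha=0\}$ when the model has a bias. Hard margins have $U=\infty$ and soft margins have $0<U<\infty$. These are the *four formulations*, and OPT denotes the maximum of $F$. Distinct inputs give $K\succ0$, so the maximum is attained. The hard margin equals $(2\,\mathrm{OPT})^{-1/2}$.

### 2.2 Boolean Inputs and Conventions

Boolean inputs are $x_i=hu_i$ with $u_i\in\{0,1\}^d$ and $h>0$. Then $K_{ij}=q^{H(u_i,u_j)}$, where $q=e^{-h^2}$ and $H$ is Hamming distance. For $v:\{0,1\}^d\to\mathbb R$, define

$$\mathcal E_d(v)=\sum_{u,u'}q^{H(u,u')}v(u)v(u').$$

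A *subcube* is obtained by fixing some coordinates. *Parity* is either of the functions $\pm(-1)^{u_1+\dots+u_d}$.

**Computation model.** Real arithmetic, comparisons, and exponentials have unit cost. Logarithms without a base are natural, and $t_+=\max\{t,0\}$.

## 3 AN ISOPERIMETRIC INEQUALITY AND THE EXTREMAL TRAINING SET

We begin with Boolean inputs, where every step of the argument is visible. Section 5 handles other alphabets.

**Theorem 1.** *For any $d$, any $q\in(0,1)$, any labeling of $n$ distinct Boolean inputs, and each of the four formulations,*

$$\mathrm{OPT}\le\max_{0\le t\le nU}\Big(t-\frac{t^2}{2n^{1+\gamma}}\Big).\tag{3}$$

*Equality holds if and only if the inputs form a subcube and the labels are parity. In particular, the hard margin is at least $n^{-(1+\gamma)/2}$.*

The theorem follows from the first of two inequalities for sparse functions.

**Theorem 2.** *If $v:\{0,1\}^d\to\mathbb R$ has at most $n$ nonzero values, then*

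$$\|v\|_1^2\le n^{1+\gamma}\,\mathcal E_d(v),\qquad \|v\|_2^2\le n^{\max\{1,\gamma\}}\,\mathcal E_d(v).\tag{4}$$

*For $v\neq0$, the first is an equality exactly when $v$ is a multiple of parity on an $n$-point subcube and vanishes elsewhere.*

### 3.1 A Two-Point Inequality

**Lemma 3.** *Let $p\ge1$, $\lambda\in(0,1]$, and $\kappa\in\{0,1\}$ satisfy $\lambda2^p\ge1+\kappa$. For $s\in[\frac12,1)$ and $a,b\ge0$,*

$$\lambda\Big(\frac{a^2}{s^p}+\frac{b^2}{(1-s)^p}\Big)+(1-\lambda)(a-b)_+^2\ \ge\ a^2+b^2+2\kappa ab.\tag{5}$$

*If $\kappa=1$, $p>1$, and $a,b>0$, equality forces $s=\frac12$ and $a=b$.*

*Proof.* Put $z=(1-s)/s$, $A=s^{-p}-1$, and $B=(1-s)^{-p}-1$. Then

$$A=pz\int_0^1(1+tz)^{p-1}dt,\qquad B=\frac pz\int_0^1(1+t/z)^{p-1}dt.$$

Since $(1+tz)(1+t/z)\ge(1+t)^2$, Cauchy–Schwarz gives

$$\sqrt{AB}\ge p\int_0^1(1+t)^{p-1}dt=2^p-1.\tag{6}$$

This is strict when $p>1$ and $s\ne\frac12$.

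If $a\ge b$, the left side of (5) minus the right side is

$$\lambda(Aa^2+Bb^2)-2(1-\lambda+\kappa)ab\ \ge\ 2ab\,(\lambda2^p-1-\kappa)\ \ge\ 0,$$

by the arithmetic–geometric mean inequality and (6). Under the extra hypotheses, equality in (6) forces $s=\frac12$. Then $A=B$, and equality of the means forces $a=b$.

If $a<b$, the pairs $(a^2,b^2)$ and $(s^{-p},(1-s)^{-p})$ are similarly ordered. By convexity of $s^{-p}$, the left side of (5) is at least

$$\lambda(a^2+b^2)\,\frac{s^{-p}+(1-s)^{-p}}2\ \ge\ \lambda2^p(a^2+b^2)\ \ge\ (1+\kappa)(a^2+b^2).$$

This is at least the right side, and strictly larger when $\kappa=1$. □

### 3.2 Removing One Coordinate

*Proof of Theorem 2.* Put $\lambda=1-q=2^{-\gamma}$. We treat both inequalities together, taking

$$(r,\kappa,p)=(1,1,1+\gamma)\qquad\text{or}\qquad(r,\kappa,p)=(2,0,\max\{1,\gamma\}).$$

Both choices satisfy the hypotheses of Lemma 3. Since $n^p$ is strictly increasing, we may assume that $v\ne0$ has exactly $n$ nonzero values. We induct on $d$. The case $d=0$ is immediate.

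Let $v_0$ and $v_1$ be the slices of $v$ along the last coordinate. The identity

$$\begin{pmatrix}1&q\\q&1\end{pmatrix}=\lambda I+(1-\lambda)\begin{pmatrix}1&1\\1&1\end{pmatrix}$$

gives

$$\mathcal E_d(v)=\lambda\,\mathcal E_{d-1}(v_0)+\lambda\,\mathcal E_{d-1}(v_1)+(1-\lambda)\,\mathcal E_{d-1}(v_0+v_1).\tag{7}$$

If one slice vanishes, the right side is $\mathcal E_{d-1}$ of the other slice. The inequalities and the equality case then follow by induction.

Otherwise, exchange the slices if necessary so that their supports have sizes $sn$ and $(1-s)n$ with $s\in[\frac12,1)$. Put $a=\|v_0\|_r$ and $b=\|v_1\|_r$. The sum $v_0+v_1$ has at most $n$ nonzero values, and its norm is at least $(a-b)_+$. Induction on the three terms of (7), followed by Lemma 3, gives

$$n^p\mathcal E_d(v)\ \ge\ \lambda\Big(\frac{a^2}{s^p}+\frac{b^2}{(1-s)^p}\Big)+(1-\lambda)\|v_0+v_1\|_r^2\ \ge\ a^2+b^2+2\kappa ab=\|v\|_r^2.\tag{8}$$

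Suppose $r=1$ and equality holds throughout (8). Lemma 3 forces $s=\frac12$ and $a=b$. Hence $\|v_0+v_1\|_1=(a-b)_+=0$, so $v_1=-v_0$. The inductive bound for $v_0$ is also tight. Thus $v_0$, and therefore $v$, is a multiple of parity on a subcube.

Conversely, parity on a subcube of size $n=2^m$ is an eigenvector of that subcube's kernel matrix. Its eigenvalue is $(1-q)^m=n^{-\gamma}$, which gives equality. □

*Proof of Theorem 1.* For feasible $\alpha$, put $t=\mathbf 1^\top\alpha=\|Y\alpha\|_1\le nU$. By (4), $F(\alpha)\le t-t^2/(2n^{1+\gamma})$, which proves (3).

The right side of (3) is positive. Equality therefore requires a nonzero optimizer for which $Y\alpha$ is tight in the first inequality of (4). Theorem 2 then identifies the inputs and labels. Conversely, for parity on a subcube, $\alpha=(t/n)\mathbf 1$ satisfies $y^\top\alpha=0$ and attains $t-t^2/(2n^{1+\gamma})$. □

**Other sample sizes.** Adding examples cannot decrease OPT. Padding the largest subcube of size at most $n$ therefore attains the hard-margin bound (3) within a factor $2^{1+\gamma}=2/(1-q)$, for every $n$.

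**Other losses.** Parity is extremal for every convex loss $\ell$ and every $\eta>0$. By (4),

$$y^\top K^{-1}y=\max_{v\neq0}\frac{(y^\top v)^2}{v^\top Kv}\le n^{1+\gamma}.$$

Scaling the minimum-norm interpolant of $y$ in the Gaussian function space gives

$$\inf_f\Big\{\sum_i\ell(y_if(x_i))+\eta\|f\|^2\Big\}\le\inf_c\big\{n\ell(c)+\eta c^2n^{1+\gamma}\big\}.$$

For parity on a subcube this is an equality. If $c$ is the mean of $y_if(x_i)$, then Jensen's inequality bounds the loss below by $n\ell(c)$. Also $(nc)^2\le\|f\|^2\,y^\top Ky=\|f\|^2n^{1-\gamma}$.

### 3.3 The Transition at One Half and Two Classical Limits

The second inequality in (4) says that $K\succeq n^{-\max\{1,\gamma\}}I$. For example,

$$\big[2^{-H(u_i,u_j)}\big]_{i,j\le n}\succeq I/n$$

for any $n$ distinct binary strings. Subcubes attain the bound whenever $q\ge\frac12$.

For $q<\frac12$, consider the star $\{0,e_1,\dots,e_m\}$. Put $v(0)=1$ and $v(e_j)=-1/(mq)$. Then

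$$\mathcal E_m(v)=1-2+\frac{m+m(m-1)q^2}{m^2q^2}=\frac{1-q^2}{mq^2},\qquad\|v\|_2\ge1.$$

With $m=n-1$, this shows that the exponent $1$ is sharp.

A product of $l$ stars has $n=(m+1)^l$ points, dimension $C\log n$ with $C=m/\log(m+1)$, and least eigenvalue at most $(mq^2)^{-l}$. So at any fixed $q$, however small, the condition number reaches $n^{1-o(1)}$ as $C\to\infty$. The margin bound is unaffected, which is why Section 4 works in $\ell_1$.

**Narrow kernels.** Let $v$ be parity restricted to an arbitrary $n$-point set that spans $E$ cube edges. Then (4) reads $n-2qE+O(q^2)\ge n(1-q)^{\log_2 n}$. Letting $q\to0$ gives the edge-isoperimetric inequality $E\le\frac n2\log_2 n$ (Harper, 1964).

**Wide kernels.** Suppose $v\neq0$ is orthogonal to all polynomials of degree below $m$. Its Walsh expansion gives $\mathcal E_d(v)=O((1-q)^m)$. Letting $q\to1$ in (4) shows that $v$ has at least $2^m$ nonzero values, which is the null-design bound of Frankl & Pach (1983). Theorem 2 thus interpolates between these two results.

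## 4 FROM THE INEQUALITY TO THE ITERATION COUNT

A *decomposition method of width $b$* starts at zero and stays feasible. Each step changes at most $b$ variables and does not overshoot, meaning

$$\nabla F(\alpha_{\rm new})^\top(\alpha_{\rm new}-\alpha_{\rm old})\ge0.\tag{9}$$

Exact maximization along a feasible line or over a working set satisfies (9). The definition therefore includes SMO, with $b=2$, and the larger working sets of Joachims (1999), under any selection rule.

**Theorem 4.** *Fix $q\in(0,1)$, and consider $n$ distinct Boolean inputs in any dimension.*

*(i) In all four formulations and for every $\varepsilon\in(0,1)$, a deterministic method of width two reaches $F\ge\mathrm{OPT}-\varepsilon$ within $\lceil16n^{1+\gamma}\log(n^{1+\gamma}/\varepsilon)\rceil$ steps. It reaches $\mathrm{OPT}/2$ within $\lceil12n^{1+\gamma}\rceil$ steps. Given $K$, a step costs $O(n\log n)$.*

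*(ii) For hard-margin parity on an $n$-point subcube, with or without bias, every method of width $b$ needs at least $(n/b)^{1+\gamma}/8$ steps to reach $\mathrm{OPT}/2$.*

The upper bound applies (4) to the whole sample. The lower bound applies it to each working set.

### 4.1 Choosing a Pair

Use signed variables $\beta=Y\alpha$. The objective becomes $y^\top\beta-\frac12\beta^\top K\beta$, with gradient $g=y-K\beta$. Each $\beta_i$ lies in an interval, and the bias constraint is $\sum_i\beta_i=0$. Without bias, add an unbounded dummy variable $\beta_0=-\sum_{i\ge1}\beta_i$ with zero kernel row and $g_0=0$. The same equality then holds.

Let $c_i^+$ and $c_i^-$ be the distances from $\beta_i$ to the upper and lower ends of its interval. The move $\tau(e_i-e_j)$ is feasible for $0\le\tau\le\min\{c_i^+,c_j^-\}$. Since kernel entries lie in $[0,1]$, it gains at least

$$\tau(g_i-g_j)-\tau^2.\tag{10}$$

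The method chooses $(i,j,\tau)$ maximizing (10). It then performs an exact feasible line search along $e_i-e_j$.

To find the pair, sort all the distances $c_i^\pm$, allowing $\infty$. In one sweep, compute

$$D(c)=\max_{c_i^+\ge c}g_i-\min_{c_j^-\ge c}g_j$$

for each distance $c$ at which both index sets are nonempty, and try $\tau=\min\{c,D(c)_+/2\}$. The gain of a maximizing triple is matched at $c=\min\{c_i^+,c_j^-\}$. Updating $g$ uses two columns of $K$, so a step costs $O(n\log n)$.

**Lemma 5.** *Let $K$ be a Gaussian kernel matrix with $\|v\|_1^2\le M\,v^\top Kv$ for all $v$, where $M\ge n$. Then $\mathrm{OPT}\le M/2$, and each step multiplies the objective gap by at most $1-1/(16M)$.*

*Proof.* The first claim follows as in Theorem 1. Let $\beta^*\ne\beta$ be the optimizer, and put $\delta=\beta^*-\beta$ and $G=g^\top\delta$. The gap equals $G-\frac12\delta^\top K\delta\le G$. Optimality of $\beta^*$ gives $(g-K\delta)^\top\delta\ge0$.

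The entries of $\delta$ sum to zero. Repeatedly matching a positive entry with a negative one, until one of them is exhausted, writes

$$\delta=\sum_{l=1}^m\tau_l(e_{i_l}-e_{j_l}),\qquad m\le n,\qquad0<\tau_l\le\min\{\delta_{i_l},-\delta_{j_l}\}.$$

Each summand, and each fraction of one, is a feasible move from $\beta$. Put $L=\sum_l\tau_l$. Even with the dummy variable, $L\le\sum_{i=1}^n|\delta_i|$. Hence

$$G\ge\delta^\top K\delta\ge L^2/M.$$

Write $D_l=g_{i_l}-g_{j_l}$. Since

$$\sum_l\tau_lD_l=G=\sum_l\Big(\frac G{2m}+\frac{G\tau_l}{2L}\Big),$$

some $l$ satisfies both $\tau_lD_l\ge G/(2n)$ and $D_l\ge G/(2L)$. For this pair, take $\tau=\min\{\tau_l,D_l/2\}$. Then (10) is at least

$$\frac{\tau D_l}2\ \ge\ \min\Big\{\frac G{4n},\frac{G^2}{16L^2}\Big\}\ \ge\ \frac G{16M}.\qquad\square$$

### 4.2 A Limit on Every Selection Rule

**Lemma 6.** *On distinct Boolean inputs, $m$ steps of a method of width $b$ give $F\le2mb^{1+\gamma}$.*

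*Proof.* Let $\delta_1,\dots,\delta_m$ be the steps in signed variables, and let $F_m$ be the final value. Expand the quadratic at the end of step $l$. By (9), that step gains at least $\frac12\delta_l^\top K\delta_l$. Since $\delta_l$ has at most $b$ nonzero entries, (4) gives

$$F_m\ge\frac1{2b^{1+\gamma}}\sum_l\|\delta_l\|_1^2.$$

On the other hand, $F(\alpha)\le\|\alpha\|_1$. Therefore

$$F_m\le\sum_l\|\delta_l\|_1\le\Big(m\sum_l\|\delta_l\|_1^2\Big)^{1/2}\le\big(2mb^{1+\gamma}F_m\big)^{1/2}.\qquad\square$$

*Proof of Theorem 4.* Apply Lemma 5 with $M=n^{1+\gamma}$. After $m$ steps the gap is at most $e^{-m/(16M)}\mathrm{OPT}$, which gives (i). In (ii), $\mathrm{OPT}=n^{1+\gamma}/2$ by Theorem 1. Lemma 6 then requires $2mb^{1+\gamma}\ge n^{1+\gamma}/4$. □

## 5 REAL ALPHABETS AND UNEQUAL SCALES

Let coordinate $j$ take values in a finite set $\mathcal A_j$. Let $T_j$ be a symmetric matrix on $\mathcal A_j$ with unit diagonal and $T_j\succeq\lambda_jI$. Order the coordinates so that $0<\lambda_1\le\dots\le\lambda_d\le1$. For real $m\ge1$, put $\theta_j(m)=\min\{1,(\log_2m-j+1)_+\}$ and

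$$M(m)=m\prod_{j=1}^d\lambda_j^{-\theta_j(m)},\qquad N(m)=\prod_{j=1}^d\min\{\lambda_j,\tfrac12\}^{-\theta_j(m)}.\tag{11}$$

Thus $M(2^l)=2^l/(\lambda_1\cdots\lambda_l)$ for $l\le d$, and $M(m)\le m^{1+\log_2(1/\lambda_1)}$ always.

**Theorem 7.** *Let $v$ map $\mathcal A_1\times\dots\times\mathcal A_d$ to a real Hilbert space and have at most $n$ nonzero values. Put*

$$\mathcal E(v)=\sum_{u,u'}\langle v(u),v(u')\rangle\prod_jT_j(u_j,u'_j).$$

*Then*

$$\Big(\sum_u\|v(u)\|\Big)^2\le M(n)\,\mathcal E(v),\qquad\sum_u\|v(u)\|^2\le N(n)\,\mathcal E(v).\tag{12}$$

*Proof sketch.* Remove the best-conditioned coordinate first. If no symbol holds most of the support, the slice terms suffice. Otherwise, keep a rank-one part of $T_d-\lambda_dI$ through the majority symbol and apply Lemma 3. Appendix A has the complete proof. □

For binary alphabets $\{0,h_j\}$, take $\lambda_j=1-e^{-h_j^2}$. Parity on the first $l$ coordinates then attains $M(2^l)$, whatever the scales $h_j$.

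**Which alphabets are covered?** Suppose the symbols of $\mathcal A_j\subset\mathbb R$ are at least $\Delta$ apart, and $T_j$ is their Gaussian kernel matrix. Regardless of the alphabet size, one may take

$$\lambda_j=\max\Big\{1-2\sum_{m\ge1}e^{-m^2\Delta^2},\ \frac{\sqrt\pi}\Delta e^{-\pi^2/\Delta^2}\Big\}>0.\tag{13}$$

Appendix B derives both estimates.

## 6 CONTINUOUS COORDINATES AND REPEATED DISCRETE PARTS

Now let $x_i=(u_i,z_i)$, with $u_i\in\prod_j\mathcal A_j\subset\mathbb R^d$ and arbitrary $z_i\in\mathbb R^k$. Take $T_j$ to be the Gaussian kernel matrix of $\mathcal A_j$. Neither $d$ nor $k$ is restricted.

**Corollary 8.** *If the $u_i$ are distinct, then $K\succeq I/N(n)$, and $\mathrm{OPT}\le M(n)/2$ in all four formulations. Training to error $\varepsilon\in(0,1)$ takes*

$$O\big(n^2(d+k)+M(n)\,n\log n\,\log(M(n)/\varepsilon)\big)$$

*operations.*

*Proof.* Choose unit vectors $\phi_i$ with $\langle\phi_i,\phi_j\rangle=e^{-\|z_i-z_j\|^2}$. For $\beta\in\mathbb R^n$, set $v(u_i)=\beta_i\phi_i$. Then $\mathcal E(v)=\beta^\top K\beta$ and $\|v(u_i)\|=|\beta_i|$. Apply Theorem 7 and Lemma 5. □

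**Groups with a common discrete part.** Suppose there are $m$ distinct discrete parts, and each group has no-bias hard-margin value at most $\mathcal V$. Then $\mathrm{OPT}\le M(m)\mathcal V$.

To see this, take $\alpha\ge0$ and put $v(u)=\sum_{i:u_i=u}y_i\alpha_i\phi_i$. Optimizing the scale of $\alpha$ within one group gives $\sum_{i:u_i=u}\alpha_i\le\sqrt{2\mathcal V}\,\|v(u)\|$. By (12), $(\mathbf 1^\top\alpha)^2\le2\mathcal VM(m)\,\mathcal E(v)$. Maximizing $t-t^2/(4\mathcal VM(m))$ over $t$ proves the claim. It is a dimension-free counterpart of inequality (42) in Anonymous (2026).

## 7 CONCLUSION

When $n$ is a power of two, parity on a subcube has the smallest Gaussian margin among all labeled sets of $n$ Boolean points, at every bandwidth. One inequality proves this and fixes the iteration exponent of SMO from both sides.

Some cases remain open. For other $n$, we determine the extremal hard-margin value only within a factor $2/(1-q)$. Harper's theorem suggests that initial segments of the binary order are extremal, but we have not proved this. The lower bound $(n/b)^{1+\gamma}$ is matched only for bounded width. Finally, the upper bound uses the pair rule (10), and we do not know whether the maximal-violating-pair rule attains it.

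## AI USE STATEMENT

An AI system developed the proofs and wrote this manuscript. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All proofs appear in Sections 3–6 and the appendices. No numerical experiments are used.

## A COMPLETE PROOF FOR GENERAL ALPHABETS

*Proof of Theorem 7.* Write $\|v\|_r=(\sum_u\|v(u)\|^r)^{1/r}$. Both $M$ and $N$ are nondecreasing, so assume that $v\ne0$ has exactly $n$ nonzero values. We induct on $d$.

If $n\ge2^d$, every $\theta_j(n)$ equals one. The tensor bound $\mathcal E(v)\ge\|v\|_2^2\prod_j\lambda_j$ and the inequality $\|v\|_1^2\le n\|v\|_2^2$ give (12). This includes $d=0$.

Suppose $n<2^d$, and put $\lambda=\lambda_d$. Take

$$(P,r,\kappa,p)=\big(M,1,1,1+\log_2\tfrac1\lambda\big)\qquad\text{or}\qquad\big(N,2,0,\max\{1,\log_2\tfrac1\lambda\}\big).$$

In both cases $p\ge1$ and $\lambda2^p\ge1+\kappa$. On $[1,2^d]$, the function $\log P(m)$ is piecewise linear in $\log m$. All its slopes are at least $p$, because $\lambda_j\le\lambda$. Hence

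$$P(sn)\le s^pP(n)\qquad(1/n\le s\le1).\tag{14}$$

Let $\mathcal E'$ be the form for the first $d-1$ coordinates. Its bounding function in (11) is at most $P$.

For each symbol $e\in\mathcal A_d$ with a nonzero slice $v_e$, let $s_en$ be the support size of that slice, and put $a_e=\|v_e\|_r$. Let $0$ denote a symbol with the largest $s_e$. Write $s=s_0$, $a=a_0$, and $b=\sum_{e\ne0}a_e$. If $s=1$, then $\mathcal E(v)=\mathcal E'(v_0)$ and induction applies. Assume $s<1$.

The matrix $B=T_d-\lambda I$ is positive semidefinite with diagonal $1-\lambda$. If $\lambda<1$, put $c_e=B_{0e}/(1-\lambda)$. Cauchy–Schwarz for $B$ gives

$$c_0=1,\qquad|c_e|\le1,\qquad B\succeq(1-\lambda)cc^\top.$$

If $\lambda=1$, the same holds with $c$ the indicator of $0$. The Gram matrix of the slices under $\mathcal E'$ is positive semidefinite, so

$$\mathcal E(v)\ge\lambda\sum_e\mathcal E'(v_e)+(1-\lambda)\,\mathcal E'\Big(\sum_ec_ev_e\Big).$$

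The last combination has at most $n$ nonzero values and norm at least $(a-b)_+$. Induction and (14) give

$$P(n)\,\mathcal E(v)\ge\lambda\sum_e\frac{a_e^2}{s_e^p}+(1-\lambda)(a-b)_+^2.\tag{15}$$

**No majority symbol.** Suppose $s\le\frac12$. For $r=2$, each $\lambda s_e^{-p}\ge1$, so the right side of (15) is at least $\sum_ea_e^2=\|v\|_2^2$. For $r=1$, we have $\sum_es_e^p\le2^{1-p}=\lambda$. Cauchy–Schwarz then bounds the right side below by $(\sum_ea_e)^2=\|v\|_1^2$.

**A majority symbol.** Suppose $s>\frac12$. By Cauchy–Schwarz and $p\ge1$,

$$\sum_{e\ne0}\frac{a_e^2}{s_e^p}\ge\frac{b^2}{\sum_{e\ne0}s_e^p}\ge\frac{b^2}{(1-s)^p}.$$

Lemma 3 bounds the right side of (15) below by $a^2+b^2+2\kappa ab$. This equals $\|v\|_1^2$ when $r=1$, and is at least $\|v\|_2^2$ when $r=2$. □

## B THE ONE-COORDINATE EIGENVALUE

The first estimate in (13) is Gershgorin's bound, as in Anonymous (2026, Appendix C).

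For the second, we use the mean-value theorem of Montgomery & Vaughan (1974). If the reals $t_e$ are pairwise at least $\Delta$ apart and $J$ is an interval, then

$$\int_J\Big|\sum_ec_e\exp(i\xi t_e)\Big|^2d\xi\ge\Big(|J|-\frac{2\pi}\Delta\Big)\|c\|_2^2.$$

Take $J=[-2\pi/\Delta,2\pi/\Delta]$. The Fourier representation of the Gaussian gives

$$c^\top T_jc=\frac1{2\sqrt\pi}\int_{\mathbb R}\exp(-\xi^2/4)\Big|\sum_ec_e\exp(i\xi t_e)\Big|^2d\xi\ \ge\ \frac{\sqrt\pi}\Delta\exp(-\pi^2/\Delta^2)\,\|c\|_2^2.\qquad\square$$
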